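# Proper Learning of Multivariate Polynomials with a Number of Queries Linear in the Field Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a proper PAC-learning algorithm with membership queries, under the uniform distribution, for $t$-term polynomials in $n$ variables over any field with $q$ elements. For error $\epsilon$ and constant confidence it runs in time $\mathrm{poly}(n,t,q,1/\epsilon)$ and asks
$$O\left(tq\log(t/\epsilon)\log n+t/\epsilon+t^3\right)$$
queries. Bshouty's proper algorithm asks $t^{O(q\log q)}\log n$ queries for constant $\epsilon$. When $\epsilon\le2^{-13}$ and $n\ge(tq\log(t/\epsilon))^2$, the first summand is optimal up to a factor $O(\log\min(p,t+1))$, where $p$ is the characteristic.

We also learn these polynomials exactly, properly and deterministically, in time $\mathrm{poly}(n,t,q)$, from $t+1$ equivalence queries and $O(nt+t^3)$ membership queries.

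## 1 Introduction

We consider the problem of learning a polynomial
$$f=\sum_{\alpha\in\mathcal I}c_\alpha x_1^{\alpha_1}\cdots x_n^{\alpha_n},\qquad \mathcal I\subseteq\{0,\dots,q-1\}^n,\quad |\mathcal I|\le t,$$
over a field $\mathcal F$ with $q$ elements. A membership query returns $f(x)$ at a chosen point of $\mathcal F^n$. An equivalence query returns a point where a hypothesis differs from $f$, if there is one. An algorithm is *proper* if its hypotheses are polynomials with at most $t$ terms.

Schapire and Sellie [SS93] learn multilinear polynomials properly from the two kinds of queries. Bshouty [B95] allows all exponents. Under the uniform distribution and for constant error, his proper algorithm asks $t^{O(q\log q)}\log n$ queries. Bshouty and Mansour [BM02] treat fixed fields under bounded product distributions, and also polynomials whose degrees are small compared with the field. Time polynomial in $n,t,q$ was reached through multiplicity automata [BBV96, BBB+00, BBM06], but those algorithms output an automaton and are not proper. For unrestricted exponents we know of no earlier proper algorithm that is polynomial in $q$. For $q\ge3$ we know of no polynomial-time one that is distribution-free.

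Two later results concern the Boolean cube. Over $GF(2)$, Bshouty [B22] obtains nearly tight bounds for small $\epsilon$, and we do not improve his upper bound. Erginbas et al. [EKPR26] learn real multilinear polynomials of degree $k$ from $O(tk\log n)$ queries, assuming that the coefficients cannot cancel. We make no such assumption.

Our main result, Theorem 3, is a proper polynomial-time algorithm for the uniform distribution that succeeds with probability $2/3$ and asks
$$O\left(tq\log(t/\epsilon)\log n+t/\epsilon+t^3\right)$$
queries. Theorem 4 gives lower bounds for all learners, proper or not, when $\epsilon\le2^{-13}$ and $n\ge(tq\log(t/\epsilon))^2$. In that range the first summand is optimal for fields of bounded characteristic. The whole bound is then optimal if also $q\ge t^2$, $t/\epsilon\le q^b$ and $t\ge2^b$ for a constant integer $b$. We do not know whether the summand $t^3$ can be removed.

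We also give a deterministic proper exact learner (Theorem 1), and hence a proper PAC-learner with membership queries for every distribution. If each term has at most $k$ variables, a randomized version asks $O(tk\log(nq)+t^3)$ membership queries (Theorem 2). The corresponding bound in [B95] is $kt^2q^{k+1}\log n$.

The algorithm in [B95] isolates a term by interpolating in all its variables, which is exponential in their number. We instead write $f$ as a combination of at most $t$ functions that we can evaluate, and treat each as if it were a monomial. Whenever one of them fails to be multiplicative, we enlarge a nonsingular submatrix of $(f(xy))$. This can happen at most $t$ times. To avoid paying for the variables after each enlargement, we use one set of random tests for all the functions in all the rounds. Since the functions depend on the tests, this needs a counting argument.

Several ingredients are known. Rank is the measure of progress in [SS93, BBB+00], and the growing table comes from [A87]. Dress and Grabmeier [DG91] treat monomials as characters of a monoid. Common eigenvectors of commuting shift operators underlie the multivariate Prony and flat extension methods [LM09, KRO19]. Our tests follow two-stage group testing [DGV05], and discarding long terms is an idea of [B95].

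Section 2 develops the two algebraic tools, Section 3 contains the algorithms, and Section 4 proves the lower bounds.

## 2 Preliminaries

Logarithms are base 2, $n\ge2$, and $0^0=1$. The number of terms of $f$ is $|f|$. Fix a generator $\omega$ of $\mathcal F^*$. Points are multiplied coordinatewise, and $\mathbf 1$ is the all-one point. For $B\subseteq\{1,\dots,n\}$, let $e_B(\gamma)$ be the point with $\gamma$ on $B$ and 1 elsewhere. We write $e_i$ for $e_{\{i\}}$.

Let $V$ be the span of the monomials of $f$, so $\dim V=|f|\le t$. Every monomial satisfies $M(yz)=M(y)M(z)$. Hence the shift $(T_yg)(x)=g(yx)$ maps $V$ into itself.

The algorithms store all answers and never repeat a query. We will use the inequality
$$t^2\log N\le t^3+tN,\tag{1}$$
which follows from $\log N\le\log t+N/t$.

### 2.1 Defects

Let $\psi\in V$ satisfy $\psi(\mathbf 1)=1$. A *defect* of $\psi$ is a pair $(y,z)$ with $\psi(yz)\ne\psi(y)\psi(z)$. We describe how to guess a monomial for $\psi$ so that any error in the guess leads to a defect.

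To *probe* a set $B$, evaluate $\beta_0=\psi(e_B(0))$ and $\beta_1=\psi(e_B(\omega))$.

- If $\beta_0\notin\{0,1\}$, then $(e_B(0),e_B(0))$ is a defect.
- If $\beta_1=0$, then $(e_B(\omega),e_B(\omega^{-1}))$ is a defect.
- If $\beta_0=1$ and $\beta_1\ne1$, then $(e_B(0),e_B(\omega))$ is a defect.

Otherwise there is a unique $\alpha\in\{0,\dots,q-1\}$ with $\beta_0=0^\alpha$ and $\beta_1=\omega^\alpha$, and the probe returns $\alpha$.

Suppose the probe returned $\alpha$, but $\psi(e_B(\gamma))\ne\gamma^\alpha$ for some $\gamma$. Then $\gamma\ne0$, so the sequence $\psi(e_B(\omega^j))-\omega^{\alpha j}$ is not identically zero. It is a combination of at most $t+1$ geometric sequences. By the Vandermonde determinant, it is nonzero for some $j\le t$. The least such $j$ is at least 2, and $(e_B(\omega^{j-1}),e_B(\omega))$ is a defect. It is found with $O(t)$ evaluations.

A *reading* of $\psi$ consists of:

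- a set $A$ of indices;
- a list $N$ of points where $\psi\ne0$, such that every $i\notin A$ has $y_i=0$ for some $y\in N$;
- for each $i\in A$, a set $B_i$ with $B_i\cap A=\{i\}$ whose probe returned an exponent $\alpha_i$.

The monomial of the reading is $M_\psi=\prod_{i\in A}x_i^{\alpha_i}$.

Suppose $\psi(x)\ne M_\psi(x)$. Partition the complement of $A$ into sets $C_y$, $y\in N$, with $y$ zero on $C_y$. Let $x^{(y)}$ equal $x$ on $C_y$ and 1 elsewhere. Then
$$x=\prod_{i\in A}e_i(x_i)\prod_{y\in N}x^{(y)}.$$
Split these factors into two halves. Either the products of the halves form a defect, or $\psi$ and $M_\psi$ disagree on one of the two products. Continuing in this way, we reach a defect or a single factor on which they disagree.

If that factor is $x^{(y)}$, then $\psi(x^{(y)})\ne1$, $yx^{(y)}=y$ and $\psi(y)\ne0$. So $(y,x^{(y)})$ is a defect.

If that factor is $e_i(\gamma)$, then $\psi(e_i(\gamma))\ne\gamma^{\alpha_i}$. Put $v=e_{B_i\setminus\{i\}}(\gamma)$. There are three cases.

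- If $\psi(e_{B_i}(\gamma))\ne\gamma^{\alpha_i}$, we find a defect with $O(t)$ evaluations as above.
- If $\psi(v)\ne1=M_\psi(v)$, we apply the halving to $v$. It has only factors of the form $v^{(y)}$, so we get a defect.
- Otherwise $(e_i(\gamma),v)$ is a defect.

We have proved the following.

**Lemma 1.** *Given a reading of $\psi$ and a point $x$ with $\psi(x)\ne M_\psi(x)$, a defect of $\psi$ can be found with $O(t+\log(|A|+|N|))$ evaluations of $\psi$.*

### 2.2 Frames

A *frame* of order $r$ is a list of pairs of points $(a_1,b_1),\dots,(a_r,b_r)$ such that $a_1=\mathbf 1$ and the matrix $(f(a_ib_j))$ is nonsingular. The functions $f_i=T_{a_i}f$ are then linearly independent, so $r\le|f|$. Let $W\subseteq V$ be their span. The $r$ queries $f(a_ix)$ give the value at $x$ of every member of $W$.

For $g\in V$, let $Pg$ be the unique member of $W$ that agrees with $g$ on $b_1,\dots,b_r$. Let $L_y$ be the operator $g\mapsto PT_yg$ on $W$. Its matrix is obtained from the $r^2$ queries $f(a_iyb_j)$, and
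$$(L_yg)(b_j)=g(yb_j).\tag{2}$$
In each of the following situations we can *extend* the frame by one pair, using $O(t^2)$ queries.

**(i) We know $g\in W$ and $y,z$ with $g(yz)\ne(L_yg)(z)$.** By linearity, some $f_i$ has the same property. The function $T_yf_i-L_yf_i$ vanishes on $b_1,\dots,b_r$ but not at $z$. Append $(a_iy,z)$. Subtracting a combination of the old rows from the new row of the matrix leaves $(0,\dots,0,c)$ with $c\ne0$. So the new matrix is nonsingular.

**(ii) We know $y,y'$ with $L_yL_{y'}\ne L_{y'}L_y$.** By (2), we can find $g$ and $b=b_j$ with $(L_{y'}g)(yb)\ne(L_yg)(y'b)$. One of these two values differs from $g(yy'b)$, and (i) applies.

**(iii) We know $y$ with $L_y^q\ne L_y$.** Choose $g$ and $b=b_j$ with $(L_y^qg)(b)\ne(L_yg)(b)$. Put
$$d_s=(L_y^sg)(b)-g(y^sb),\qquad s\ge0.$$
Since $y^q=y$, equation (2) gives $d_q\ne0$. Apply the Cayley–Hamilton theorem to $L_y$ on $W$ and to $T_y$ on $V$. It shows that $(d_s)$ satisfies a monic linear recurrence of order at most $2t$. So we can find $s<2t$ with $d_s\ne0$. The values $(L_y^lg)(y^{s-l}b)$, $0\le l\le s$, are then not all equal. If those at $l$ and $l+1$ differ, (i) applies to $L_y^lg$, $y$ and $z=y^{s-l-1}b$.

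Apply (ii) and (iii) until $L_{a_1},\dots,L_{a_r}$ commute and satisfy $L^q=L$. They are then simultaneously diagonalizable over $\mathcal F$. Write $f=f_1$ as a sum of nonzero vectors from distinct joint eigenspaces. These vectors span $W$, because $f_i=L_{a_i}f$. So there are $r$ of them, $g_1,\dots,g_r$, and every joint eigenspace is a line. One more situation now permits an extension.

**(iv) We know $g\in\{g_1,\dots,g_r\}$ and $y,z$ with $g(\mathbf 1)g(yz)\ne g(y)g(z)$.** Compute $L_y$. If it does not commute with some $L_{a_i}$, use (ii). Otherwise it preserves the line through $g$, say $L_yg=\mu g$. The equalities $g(y)=\mu g(\mathbf 1)$ and $g(yz)=\mu g(z)$ cannot both hold. Hence (i) applies to $(y,\mathbf 1)$ or to $(y,z)$.

If some $g_l(\mathbf 1)=0$, then (iv) applies with $y=z=b_j$ for any $j$ with $g_l(b_j)\ne0$. If no $g_l(\mathbf 1)$ is zero, we call the frame *ready*, and call the functions $\psi=g_l/g_l(\mathbf 1)$ its *components*. A defect of a component is an instance of (iv).

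A run has at most $t$ extensions. The operators $L_{a_i}$ of all its frames are computed from at most $t^3$ values $f(a_ia_lb_j)$.

Finally, let $\hat x\in\mathcal F^{|f|}$ list the values at $x$ of the monomials of $f$. Both the shift $T_x$ on $V$ and evaluation at $x$ on $V$ are determined by $\hat x$. This gives the last part of the next lemma.

**Lemma 2.** *Given $b_1$ with $f(b_1)\ne0$, we can maintain a ready frame with the following properties.*

1. *It has at most $|f|$ components. They belong to $V$, satisfy $\psi(\mathbf 1)=1$, and $f=\sum_\psi c_\psi\psi$ for known constants $c_\psi$. Evaluating all of them at a point takes at most $t$ queries.*
2. *From a defect of any component we obtain a longer ready frame that begins with the present one.*
3. *Maintaining the frame takes $O(t^3)$ queries in the whole run.*
4. *For fixed $f$, whether a frame is ready, and what its components are, depends only on the vectors $\hat a_i,\hat b_i$.*

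Eigenvalues, exponents and $\omega$ can be found by searching $\mathcal F$. Thus everything in this section takes deterministic time $\mathrm{poly}(n,t,q)$.

## 3 The Algorithm

### 3.1 Exact learning

First ask an equivalence query with the zero polynomial. A counterexample $b_1$ starts the frame.

Given a ready frame, read each component with $A=\{1,\dots,n\}$, $N$ empty and $B_i=\{i\}$. If a probe finds a defect, extend the frame and read again. Otherwise ask an equivalence query with
$$h=\sum_\psi c_\psi M_\psi.$$
Since $f=\sum c_\psi\psi$, a counterexample $x$ satisfies $\psi(x)\ne M_\psi(x)$ for some component. Lemma 1 gives a defect, and we extend the frame.

There is at most one equivalence query for each order $0,\dots,t$. All probes are answered by the at most $2nt$ queries $f(a_je_i(\gamma))$ with $\gamma\in\{0,\omega\}$. Lemma 1 is used at most $t$ times, for $O(t^3+t^2\log n)$ queries in total. By (1), this is $O(t^3+nt)$.

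**Theorem 1.** *Polynomials with at most $t$ terms over any field with $q$ elements are exactly learnable in deterministic time $\mathrm{poly}(n,t,q)$ from $O(nt+t^3)$ membership queries and at most $t+1$ equivalence queries. Every hypothesis has at most $|f|$ terms.*

Simulating the equivalence queries by random examples [A88] gives proper PAC-learning with membership queries under every distribution.

### 3.2 $k$-multivariate polynomials

We now construct cheaper readings. The construction has an integer parameter $w$ with $2\le w\le n$. Up to Lemma 3, the target is an arbitrary polynomial with at most $t$ terms.

Let $\nu$ be the distribution on $\{0,1\}^n$ whose coordinates are independent and are zero with probability $1/w$. Put $K=4w$. Draw a list $Y$ of $m=\lceil C(w\log n+t)\rceil$ independent points from $\nu$, where $C$ is a large absolute constant. Each of the following holds with probability at least $31/32$.

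**(Y1)** For every $g\in V$, the fraction of $Y$ on which $g\ne0$ is within $1/8$ of $\Pr_\nu[g\ne0]$.

**(Y2)** For every sublist of at least $m/2$ points of $Y$, fewer than $K$ coordinates are 1 in all of these points.

For (Y1), note that the sets $\{g\ne0\}$, $g\in V$, have VC dimension at most $t$. Indeed, if $d$ points are shattered, then $V$ contains $d$ functions that are each nonzero at a different one of them and zero at the others. These functions are independent. For a class of VC dimension at most $t$, a sample of size $O(t)$ gives uniform convergence with any constant error and constant confidence [VC71]. Property (Y2) fails with probability at most
$$2^mn^K(1-1/w)^{Km/2}\le2^mn^{4w}e^{-2m}\le1/32.$$
Fix a list $Y$ with both properties.

Call a component $\psi$ *short* if it is nonzero on at least $m/2$ points of $Y$, and *long* otherwise. For a short component, let $N$ be the list of those points. Let $A=A(\psi)$ be the set of coordinates that are 1 in all of them. By (Y2), $|A|<K$.

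It remains to choose the sets $B_i$. Put $D=\lceil\log(t^4Kq)\rceil$. At the start of the run, draw independent uniformly random maps
$$\pi_1,\dots,\pi_D:\{1,\dots,n\}\to\{1,\dots,64K\}.$$
Their fibers are called *buckets*. For $i\in A$, let $B_i$ be a bucket that meets $A$ exactly in $i$, if there is one. Otherwise call $i$ *exceptional for $A$*, and take $B_i=\{i\}$.

We claim that, with probability at least $31/32$, only $O(t^2)$ indices are exceptional during the whole run. The sets $A(\psi)$ depend on the buckets through earlier defects, so we take a union bound over all possible runs.

Every frame of a run is an initial segment of its last frame. The last frame has at most
$$\sum_{r\le t}q^{2tr}\le2q^{2t^2}$$
possible sequences $(\hat a_i,\hat b_i)$. By Lemma 2(4), each sequence determines the family $\mathcal A$ of the sets $A(\psi)$, taken over the short components of all ready initial segments. This family has at most $t^2$ sets, each of size less than $K$. The collection of possible families depends only on $f$ and $Y$.

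Fix one family $\mathcal A$. Call $i$ *left-bad* if there is $A\in\mathcal A$ containing $i$ such that, for at least $D/2$ values of $d$, the value $\pi_d(i)$ is also taken by $\pi_d$ at a smaller element of $A$. Define *right-bad* using larger elements. An index that is exceptional for some $A\in\mathcal A$ is left-bad or right-bad.

Expose the values of the maps in increasing order of the index. Whatever the earlier values are, $i$ is left-bad with probability at most
$$t^2\cdot2^D\cdot64^{-D/2}=t^24^{-D}.$$
At most $t^2K$ indices occur in $\mathcal A$. Hence at least $u$ of them are left-bad with probability at most
$$(t^4K4^{-D})^u\le2^{-Du}\le q^{-u}.$$
The same bound holds for right-bad indices, by exposing in decreasing order. Take $u=2t^2+7$. Summing over both directions and all families bounds the failure probability by $4q^{2t^2-u}\le1/32$. This proves the claim.

We now count queries. A point at which we evaluate components costs at most $t$ queries over the whole run, because the points $a_j$ are never replaced. The points of $Y$ therefore cost $O(tm)$ queries, the buckets cost $O(tKD)$, and the exceptional indices cost $O(t^3)$. At most $t$ uses of Lemma 1 cost $O(t^3+t^2\log(K+m))$, which is $O(t^3+t(K+m))$ by (1). Also $tw\log t\le tw\log n+t^3$, since either $t\le n$ or $w\le n<t$. Adding these bounds gives the following.

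**Lemma 3.** *Let $2\le w\le n$. With probability at least $9/10$, property (Y1) holds and the following tasks together take $O(tw\log(nq)+t^3)$ queries in the whole run:*

- *classifying the components of every ready frame as short or long;*
- *reading each short component, or finding a defect while probing;*
- *applying Lemma 1 to these readings at most $t$ times.*

Now suppose that every term of $f$ has at most $k$ variables, where $k\ge1$ is known. Put $w=8k$. If $n<w$, Theorem 1 already gives the bound we want. Otherwise run the algorithm of Section 3.1 with the new readings. We only have to show how to obtain a defect from a long component $\psi$.

A monomial of $f$ vanishes under $\nu$ with probability at most $1/8$. By (Y1), it vanishes on at most $m/4$ points of $Y$, whereas $\psi$ vanishes on more than $m/2$. Draw $\rho=\lceil\log2t\rceil$ points $y_1,\dots,y_\rho$ independently from the zeros of $\psi$ in $Y$. With probability at least $1-t2^{-\rho}\ge1/2$, every monomial $M$ of $f$ has $M(y_j)=1$ for some $j$. In that case, writing $y_J=\prod_{j\in J}y_j$,
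$$\sum_{J\subseteq\{1,\dots,\rho\}}(-1)^{|J|}M(y_J)=\prod_{j}(1-M(y_j))=0.$$
By linearity, the same alternating sum vanishes for $\psi$. The empty set contributes 1, so $\psi(y_J)\ne0$ for some nonempty $J$. For $j\in J$, the pair $(y_j,y_{J\setminus\{j\}})$ is a defect.

An attempt costs at most $2^\rho t=O(t^2)$ queries, and we repeat it until a defect is found. The expected number of attempts in the run is at most $2t$. So there are at most $20t$ attempts with probability at least $9/10$.

**Theorem 2.** *Let $f$ have at most $t$ terms, each with at most $k$ variables. A randomized algorithm running in time $\mathrm{poly}(n,t,q)$ identifies $f$ with probability at least $2/3$ from*
$$O(tk\log(nq)+t^3)$$
*membership queries and at most $t+1$ equivalence queries. Its hypotheses have at most $|f|$ terms, though intermediate ones may have more than $k$ variables in a term.*

### 3.3 PAC-learning

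Let $f$ be any polynomial with at most $t$ terms, and let $0<\epsilon<1/2$. Put
$$\ell=\lceil2\log(2t/\epsilon)\rceil,\qquad w=q\ell.$$
If $n\ge w$, use the readings of Lemma 3 and condition on the event in that lemma. They cost $O(tw\log n+t^3)$ queries, because $q\le n$. If $n<w$, declare every component short and use the readings of Section 3.1, which cost $O(tw+t^3)$ queries.

In both cases we extend the frame until it is ready and all short components have been read. The current hypothesis is
$$h=\sum_{\psi\text{ short}}c_\psi M_\psi.$$
Before the frame is started, $h=0$.

We test $h$ on uniform points that we generate in factored form. Draw $y_1,\dots,y_\ell$ independently from $\nu$. Independently draw a point $v$ with independent coordinates, each of which is nonzero with probability
$$\frac{1-1/q}{(1-1/w)^\ell}$$
and is uniform on $\mathcal F^*$ when nonzero. This ratio is at most 1 by Bernoulli's inequality. The point $x=vy_1\cdots y_\ell$ is uniform on $\mathcal F^n$.

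A *trial* draws such a point and asks for $f(x)$. If $f(x)=h(x)$, it does nothing more. If $f(x)\ne h(x)$ and there is no frame yet, $x$ starts one. Otherwise we evaluate the components at $x,y_1,\dots,y_\ell$. Since $f=\sum c_\psi\psi$, at least one of two cases occurs.

1. A short component has $\psi(x)\ne M_\psi(x)$. Lemma 1 gives a defect.
2. A long component has $\psi(x)\ne0$. If $\psi(y_j)=0$ for some $j$, then $(y_j,x)$ is a defect, because $y_jx=x$.

When a defect is found, we extend the frame and recompute $h$.

Call a trial *bad* if some long component is nonzero at all of $y_1,\dots,y_\ell$. By (Y1), a long component has $\Pr_\nu[\psi\ne0]\le5/8$. So, given the past, a trial is bad with probability at most
$$t(5/8)^\ell\le\epsilon/2.$$
Every trial that has $f(x)\ne h(x)$ and is not bad increases the order of the frame.

We stop at a random time, as in the usual conversion of an on-line learner [HW95]. Put $S=\lceil20t/\epsilon\rceil$ and choose $\tau$ uniformly from $\{0,\dots,S-1\}$. Perform $\tau$ trials and output the current hypothesis.

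For the analysis, imagine performing all $S$ trials. Let $h_s$ be the hypothesis after $s$ trials. Let $p_s$ be the conditional probability that the next trial increases the order. Then
$$\Pr_x[h_s(x)\ne f(x)]\le p_s+\epsilon/2,\qquad \sum_{s<S}\mathbf E[p_s]\le t.$$
Thus $\mathbf E[p_\tau]\le\epsilon/20$. By Markov's inequality, the output has error at most $\epsilon$ with probability at least $9/10$.

The expected number of bad trials is at most $S\epsilon/2\le11t$. So with probability at least $9/10$ there are at most $110t$ of them. In that case only $O(t)$ trials have $f(x)\ne h(x)$, and their evaluations cost $O(t^2\ell)$ queries. By (1), this is $O(t^3+t/\epsilon)$. The trials ask at most $S$ further queries for the values $f(x)$.

The three failure probabilities add up to at most $3/10$. We halt and output 0 if the query bound is about to be exceeded.

**Theorem 3.** *Let $f$ be a polynomial with at most $t$ terms in $n$ variables over any field with $q$ elements, and let $0<\epsilon<1/2$. There is an algorithm that runs in time $\mathrm{poly}(n,t,q,1/\epsilon)$, asks*
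$$O\left(tq\log(t/\epsilon)\log n+t/\epsilon+t^3\right)$$
*membership queries, and outputs a polynomial $h$ with at most $|f|$ terms. With probability at least $2/3$, $\Pr_x[h(x)\ne f(x)]\le\epsilon$ for uniform $x\in\mathcal F^n$.*

For confidence $1-\delta$, run the algorithm $O(\log(1/\delta))$ times with error $\epsilon/4$ and compare the outputs on a fresh sample.

## 4 Lower Bounds

Assume $\epsilon\le2^{-13}$ and $n\ge(tq\log(t/\epsilon))^2$. We extend the two hard families used for $GF(2)$ in [B22]. A uniform example can be simulated by a membership query, so we count only queries. The target will be random, so by averaging we may take the learner to be deterministic. Put $\lambda=1-1/q$ and $z_i=x_i^{q-1}$. The $z_i$ are independent 0/1 variables with mean $\lambda$.

Let $X_0,\dots,X_s$ be independent $\mathcal F$-valued random variables. Suppose each of $X_1,\dots,X_s$ is nonzero with probability between $\mu$ and $2\mu$, where $\mu\le1/4$. Then
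$$\Pr[X_0+\dots+X_s\ne0]\ge\min(s\mu/2,\,1/16).\tag{3}$$
To see this, put $s'=\min(s,\lfloor1/(4\mu)\rfloor)$. All of $X_1,\dots,X_{s'}$ vanish with probability at least $1/2$. Exactly one of them is nonzero with probability at least $s'\mu/2$. So their sum avoids any prescribed value with probability at least $s'\mu/2$, which gives (3).

We also need *selectors*. For an integer $1\le\rho\le q$, let $v_1,\dots,v_\rho$ be products of disjoint groups of $\lceil q/\rho\rceil$ of the $z_i$. Put
$$E_j=(1-v_j)\prod_{i\ne j}v_i,\qquad j=1,\dots,\rho.$$
These functions are 0/1-valued, have two terms each, have disjoint supports, and together use at most $2q$ variables. Since $1/4\le\lambda^q\le1/e$, we have $\Pr[v_j=0]\ge1/(2\rho)$ and $\Pr[v_i=1]\ge16^{-1/\rho}$. Hence $\Pr[E_j=1]\ge1/(32\rho)$.

**The first summand.** Put $m=\lfloor\sqrt n\rfloor$. Take $sd$ disjoint groups of $m$ variables, arranged in $s$ rows of $d$ groups. A word in $\{1,\dots,m\}^{sd}$ picks one $z_i$ from each group. Let $M_j$ be the product of those picked in row $j$.

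A greedy choice gives a set of at least $(m/4)^{sd/2}=n^{\Omega(sd)}$ words with pairwise distance at least $sd/2$. Any two of them differ in at least $d/4$ places in each of at least $s/3$ rows. Suppose $\mu=\lambda^d\le1/16$. In such a row the two monomials $M_j,M_j'$ satisfy
$$\mu\le2\mu(1-\mu^{1/4})\le\Pr[M_j\ne M'_j]\le2\mu.$$

First take $s=t$ and the largest $d$ with $\lambda^d\ge13\epsilon/t$. Then $\mu\le1/16$, $d=\Theta(q\log(t/\epsilon))$, and the groups fit in the $n$ variables. By (3), the targets $\sum_jM_j$ are at pairwise distance greater than $2\epsilon$. An output is therefore correct for at most one of them. A query has at most $\min(p,t+1)$ possible answers, where $p$ is the characteristic. A learner with $Q$ queries must thus satisfy
$$\min(p,t+1)^Q\ge\tfrac23\,n^{\Omega(td)}.$$

Next suppose $2\le t\le q$. Take $s=\rho=\lfloor t/2\rfloor$ and the largest $d$ with $\lambda^d\ge200\epsilon$. Then $\mu\le1/16$ and $d=\Theta(q\log(1/\epsilon))$. Use the targets $\sum_jE_jM_j$, with the selectors on separate variables. They have at most $t$ terms, and their pairwise distance is at least
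$$\frac{\rho}{3}\cdot\frac{\mu}{32\rho}>2\epsilon.$$
They are 0/1-valued, so $2^Q\ge\frac23n^{\Omega(td)}$.

**The second summand.** Let $b$ be an integer with $1\le b\le\log t$, and put $s=\lfloor t/2^b\rfloor$. Let $\rho\le q$ be the largest positive integer with $s(32\rho)^{-b}\ge17\epsilon$, and put $R=\rho^b$. By maximality,
$$R\ge2^{-O(b)}\min(t/\epsilon,q^b).$$
If there is no such $\rho$, or if $R<200$, this minimum is $2^{O(b)}$ and the bound claimed below is trivial. So assume $R\ge200$.

Take $b$ selector families on disjoint variables and multiply one member of each. This gives $R$ functions with $2^b$ terms each and with disjoint supports. Each equals 1 with the same probability $\mu$, where $(32\rho)^{-b}\le\mu\le1/R$. Let the target be a sum of $s$ independent uniformly chosen functions of this kind, on disjoint variables. It has at most $t$ terms and at most $tq$ variables.

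Suppose the learner asks at most $R/100$ queries. We let each query reveal the values of all $s$ summands. Fix all the summands but one. While that one answers 0, the queries follow a fixed sequence, and each query lies in the support of at most one of its $R$ candidates. So it ever answers 1 with probability at most $1/100$. With probability at least $49/50$, at least $s/2$ summands never answer 1.

Given such a transcript, the summands are independent, and each one that never answered 1 is uniform on at least $198$ candidates. By Markov's inequality, two independent targets drawn from this conditional distribution differ in at least $s/4$ summands with probability at least $98/99$. By (3), their distance is then at least $\min(s\mu/8,1/16)>2\epsilon$, so the output is not correct for both. The conditional success probability is therefore at most $99^{-1/2}$. The overall success probability is less than $2/3$.

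**Theorem 4.** *Let $\epsilon\le2^{-13}$ and $n\ge(tq\log(t/\epsilon))^2$, and let $\mathcal F$ have $q$ elements and characteristic $p$. Consider any algorithm, proper or not, that learns polynomials with at most $t$ terms under the uniform distribution, with error $\epsilon$ and probability $2/3$. Its worst-case number of queries is at least*

1. $\Omega\big(tq\log(t/\epsilon)\log n\,/\log\min(p,t+1)\big)$;
2. $\Omega\big(tq\log(1/\epsilon)\log n\big)$, *if* $2\le t\le q$;
3. $2^{-O(b)}\min(t/\epsilon,q^b)$, *for every integer* $1\le b\le\log t$.

Under these assumptions, let $b$ be a constant positive integer with $t\ge2^b$ and $t/\epsilon\le q^b$, and suppose $q\ge t^2$. If $p$ is bounded or $\epsilon\le1/t$, Theorems 3 and 4 show that the query complexity is
$$\Theta\left(tq\log(t/\epsilon)\log n+t/\epsilon\right),$$
and that a proper polynomial-time algorithm attains it.
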